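# The Query Complexity of Adaptive Multi-scale Alignment: Matching Bounds in the Number of Regions, the Temperature and the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive multi-scale affinity alignment minimizes an entropy-regularized worst-case loss over $m$ regions of an embedding space. Huang, Li and Ding state an $O(T^{-1/2})$ stationarity rate for this objective. Each of their iterations samples every region, so the guarantee uses at least order $m\epsilon^{-4}$ region queries to reach gradient norm $\epsilon$. We determine the optimal number of queries, up to logarithmic factors, jointly in $m$, $\epsilon$ and the temperature $\rho\in(0,1]$. With $\bar\rho=\max\{\rho,\epsilon^2\}$, it is

$$\frac1{\epsilon^4}+\frac{\min\{m,\bar\rho^{-3/2}\}}{\bar\rho\,\epsilon^3}+\frac{m}{\bar\rho^{2}\epsilon}+\frac{m+\epsilon^{-2}}{\rho^2}.$$

At a fixed temperature this is $\epsilon^{-4}+m/\epsilon$. The upper bounds need neither bounded losses nor smooth individual samples. The lower bounds apply to all randomized algorithms.

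## 1 Introduction

Huang, Li and Ding [1] learn hierarchical representations by dividing the embedding space into regions at $S$ scales and emphasizing the regions with large contrastive loss. Let $I_1,\dots,I_S$ partition the regions $[m]$ into scales, and let $\ell_r$ be the loss of region $r$. Their objective, divided by $S$, is

$$F(\theta)=\frac1S\sum_{s=1}^S\ \max_{q^s\in\Delta(I_s)}\Big\{\sum_{r\in I_s}q^s_r\,\ell_r(\theta)-\rho\,\mathrm{KL}(q^s\|\mathrm{unif})\Big\}.\tag{1}$$

Their main result (Theorem 3.3, formally Theorem D.10) states that $T$ iterations bring the average squared gradient norm to $C/\sqrt T$. The exponent is optimal even for one region [2]. However, an iteration evaluates all $m$ regions, and $C$ itself grows with the number of regions and with $1/\rho$. The theorem therefore leaves open how much a finer partition or a sharper weighting must cost.

Three obstacles arise. **1)** Any single region can dominate its scale, so none can be ignored for long. **2)** An error $\delta$ in the losses can move the weights by order $\delta/\rho$. **3)** The objective is only $O(1/\rho)$-smooth, which restricts ordinary gradient steps.

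**Results and contributions.** We count queries to one region at a time. Put $\bar\rho=\max\{\rho,\epsilon^2\}$ and

$$\mathcal C(m,\rho,\epsilon)=\frac1{\epsilon^4}+\frac{\min\{m,\bar\rho^{-3/2}\}}{\bar\rho\,\epsilon^3}+\frac{m}{\bar\rho^{2}\epsilon}+\frac{m+\epsilon^{-2}}{\rho^2}.\tag{2}$$

- For $\rho\ge\epsilon^2$, we give an algorithm whose $\epsilon^{-4}$ term has an absolute constant. The number of regions enters only through an additive term $\tilde O(m\rho^{-2}\epsilon^{-1})$ (Theorem 3.4).
- A second algorithm covers few regions and arbitrarily low temperatures (Theorem 3.5).
- We prove that every term of (2) is necessary. Thus (2) is the minimax complexity up to logarithms (Theorem 3.6).

### 1.1 Other Related Works

**Rates.** Compositional methods [3, 4] use $O(\epsilon^{-4})$ samples of the whole inner map, each of which costs $m$ region queries here. The closest result on the objective itself is that of Feoktistov et al. [5]. They sample groups in the case $S=1$ and obtain $\epsilon^{-4}$ multiplied by polynomial factors in $m$ and $1/\rho$.

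For the related coupled compositional problems, Jiang et al. [6] obtain $O(m\epsilon^{-4})$, and $O(m\epsilon^{-3})$ under mean-square smoothness. Multilevel estimators [7] can remove $m$, but for (1) their constants are exponential in the loss range divided by $\rho$. For general nonconvex–strongly-concave problems, the condition number multiplies $\epsilon^{-4}$ [8], and this is unavoidable [9, 10]. The structure of (1) removes that product.

**Techniques.** The following ideas come from earlier work.

- Sampling from an outdated softmax and correcting the bias was developed for convex problems by Carmon et al. [11] and Carmon and Hausler [12].
- The Poisson and geometric-series estimators are classical; see [13].
- Derivatives are used to track inner values in [14] and gradients in [15]. Our inner loop adapts the analysis of SARAH [16].
- The second algorithm combines stochastic prox-linear steps, as in [17], with Allen-Zhu's recursive regularization [18].
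- The lower bound follows the hidden-chain approach of [19] and uses the Bernoulli masking of [2].

## 2 Preliminaries

### 2.1 Problem Formulation

Write $g_r=\nabla\ell_r$. As in the analysis of [1], the regions are fixed.

**Assumption 1.** Each $\ell_r$ is defined on a Euclidean space, $\|g_r\|\le1$, and $g_r$ is $1$-Lipschitz.

**Assumption 2.** $F(0)-\inf F\le1$.

**Assumption 3.** A query $(r,\theta)$ returns unbiased estimates of $\ell_r(\theta)$ and $g_r(\theta)$, each with mean squared error at most $1$. Every query uses fresh randomness.

The setting of [1] reduces to this one after dividing the losses, $\rho$ and $\epsilon$ by $\max\{G,L,L_{\max},\sigma_{\mathcal L},\sigma_g\}$. Assumption 4 of [1] displays a first-moment bound on the loss noise, but its Lemma D.6 uses the second moment, and we follow the latter.

Let $N^*(m,\rho,\epsilon)$ be the least worst-case expected number of queries with which a randomized algorithm guarantees $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$. The worst case ranges over dimensions, partitions, losses and oracles satisfying Assumptions 1–3.

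Throughout, $m\ge2$, $\rho\in(0,1]$, $\epsilon\in(0,1/2]$ and $\Lambda=\log(m/(\rho\epsilon))$. The letters $c,C$ denote positive absolute constants.

### 2.2 Basic Properties

We have $F=\Phi\circ\ell$, where

$$\Phi(a)=\frac\rho S\sum_s\log\Big(\frac1{|I_s|}\sum_{r\in I_s}e^{a_r/\rho}\Big).$$

The gradient $\nabla\Phi(a)$ is a probability vector, equal on each scale to the softmax divided by $S$. Write $\mathrm{Cov}_s$ for covariance under that softmax. Direct calculation and Pinsker's inequality give

$$u^\top\nabla^2\Phi(a)u'=\frac1{\rho S}\sum_s\mathrm{Cov}_s(u,u')\le\frac{\|u\|_\infty\|u'\|_\infty}{\rho},\tag{3}$$

$$\Phi(a)-\Phi(a')-\langle p',a-a'\rangle=\rho\,\mathrm{KL}(p'\|p)\ge\frac\rho2\|p'-p\|_1^2,\tag{4}$$

where $p=\nabla\Phi(a)$ and $p'=\nabla\Phi(a')$.

Let $q(\theta)=\nabla\Phi(\ell(\theta))$, and let $q^s(\theta)$ be the softmax on scale $s$. Then $\nabla F=\sum_rq_rg_r$ has norm at most $1$ and is $(2/\rho)$-Lipschitz. By (1), $F+\frac12\|\cdot\|^2$ is convex. Raising the temperature by $\delta$ lowers $F$ by an amount in $[0,\delta\log m]$.

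We use two standard tools.

- **Majority selection [20].** Suppose independent trials each land within $\delta/3$ of a target with probability at least $3/4$. Run $O(\log(1/\beta))$ trials and choose one within $2\delta/3$ of more than half of them. It is within $\delta$ of the target with probability $1-\beta$. In particular, a mean with bounded variance can be estimated within $\delta\le1$ from $O(\delta^{-2}\log(1/\beta))$ samples.
- **Projected SGD [21].** Consider a convex function on a ball of radius $R$, with unbiased gradients of second moment at most $G^2$. Then $n$ steps from the center give an averaged iterate with expected suboptimality at most $RG/\sqrt n$.

## 3 Method

**Overview.** Descent at slope $\epsilon$ follows a path of length $O(1/\epsilon)$. We keep a coarse table of all losses along this path, and only this table has a cost that depends on $m$ (Sec. 3.1). The table yields unbiased samples of the exact weights, which drive a recursive gradient estimator (Sec. 3.2).

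### 3.1 Sampling from a Coarse Loss Table

A *$\delta$-table* at $\theta$ is a vector $\tilde\ell$ with $\|\tilde\ell-\ell(\theta)\|_\infty\le\delta$.

**Lemma 3.1 (Table maintenance).** *Let $\delta,\beta\in(0,1/2]$. Suppose a polygonal path is revealed adaptively, and its length $\mathsf L$ is at most a known $\mathsf L_0\ge1$. With probability $1-\beta$, one can maintain $\delta$-tables at all revealed points, using*

$$O\big(m\delta^{-2}(1+\mathsf L)\log(m\mathsf L_0/(\delta\beta))\big)\ \text{ queries}.$$

**Lemma 3.2 (Weighted draw).** *Given a scale $s$ and a $(\rho/10)$-table at $\theta$, one can draw $r\in I_s$ and $W\in\mathbb R$ such that, for all $j\in I_s$,*

$$\mathbb E[W\mathbf 1_{r=j}]=q^s_j(\theta),\qquad \mathbb E[W^2\mathbf 1_{r=j}]\le12\,q^s_j(\theta).$$

*The expected cost is $O(\rho^{-2})$ queries, even if the table is inaccurate.*

We build three estimators from these draws. Let $s$ be uniform in $[S]$, and let $(r,W)$ and $(r',W')$ be independent draws from that scale. Each occurrence of $\bar g$ is a fresh average of $\lceil\rho^{-2}\rceil$ gradient queries. With draws made at $\theta$, define

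$$\hat G(\theta)=W\bar g_r(\theta),\qquad \hat B(\theta,y)=W\big(\bar g_r(\theta)-\bar g_r(y)\big).$$

Let $\theta_u=\theta+ud$, and let $U$ be uniform on $[0,1]$. With draws made at $\theta_U$, define

$$\hat R(\theta,d,y)=\frac{WW'}{2\rho}\big\langle\bar g_r(\theta_U)-\bar g_{r'}(\theta_U),d\big\rangle\big(\bar g_r(y)-\bar g_{r'}(y)\big).$$

Put $D(\theta,y)=\sum_rq_r(\theta)g_r(y)$, so that $D(\theta,\theta)=\nabla F(\theta)$.

**Lemma 3.3 (Moments).** *Given $(\rho/10)$-tables,*

$$\begin{aligned}
\mathbb E\hat G&=\nabla F(\theta),&\mathbb E\|\hat G\|^2&\le24,\\
\mathbb E\hat B&=\nabla F(\theta)-D(\theta,y),&\mathbb E\|\hat B\|^2&\le24(\|\theta-y\|^2+\rho^2),\\
\mathbb E\hat R&=D(\theta+d,y)-D(\theta,y),&\mathbb E\|\hat R\|^2&\le432\,E(\theta,d)/\rho.
\end{aligned}$$

*Here $E(\theta,d)\ge0$ does not depend on $y$. Moreover, $R=\mathbb E\hat R(\theta,d,\theta)$ satisfies*

$$\|\nabla F(\theta+d)-\nabla F(\theta)-R\|\le\|d\|,\qquad E(\theta,d)\le\langle R,d\rangle+3\|d\|^2.\tag{5}$$

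By the last inequality, a descent step is expensive to track only when it also reduces the gradient. The three lemmas are proved in Appendix A.

### 3.2 Optimization with Few Region Queries

Let $\Pi$ be projection onto the unit ball, and let $\mathrm{avg}_j$ denote an average of $j$ independent copies.

---

**Algorithm 1** Table-assisted descent

**Parameters:** a large absolute integer $b$, and

$$K=\lceil b\epsilon^{-2}\rceil,\quad h=\lceil\rho/\epsilon\rceil,\quad\tau=h\lceil\sqrt\rho/(h\epsilon)\rceil,\quad n=\lceil b\tau/\rho\rceil,\quad\eta=1/(10n).$$

Start at $\theta=0$. Maintain $(\rho/10)$-tables along the path by Lemma 3.1, with $\beta=\epsilon^2/2$ and $\mathsf L_0=K$.

**For** rounds $k=0,\dots,K-1$:

1. Record $x_k=\theta$.
2. If $\tau\mid k$, set $A\gets\mathrm{avg}_K\hat G(\theta)$ and $y\gets\theta$. Otherwise, if $h\mid k$, set $A\gets A+\mathrm{avg}_{bh\tau}\hat B(\theta,y)$ and then $y\gets\theta$.
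3. Set $v\gets\Pi(A+\mathrm{avg}_{bh^2}\hat B(\theta,y))$.
4. Repeat $n$ times: put $d=-\eta v$, extend the tables to $\theta+d$, and set

$$v\gets\Pi(v+\hat R(\theta,d,\theta)),\qquad A\gets A+\hat R(\theta,d,y),\qquad\theta\gets\theta+d.$$

**Return** a uniformly random $x_k$.

---

**Sketch of Algorithm 1.** The vector $A$ tracks $D(\theta,y)$, which combines the current weights with gradients frozen at an anchor $y$. Line 3 corrects for this freezing. Line 4 takes many short steps, each using only a constant number of weighted draws.

**Theorem 3.4 (Many regions).** *If $\rho\ge\epsilon^2$, Algorithm 1 satisfies $\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le\epsilon^2$. Its expected number of queries is*

$$O\big(\epsilon^{-4}+\rho^{-5/2}\epsilon^{-3}+\Lambda m\rho^{-2}\epsilon^{-1}\big).$$

With few regions or a low temperature, it is cheaper to keep a finer table, take prox-linear steps, and refine the final point. Appendix B.2 gives this algorithm.

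**Theorem 3.5 (Few regions or low temperature).** *For every $\rho\in(0,1]$,*

$$N^*(m,\rho,\epsilon)\le C\Lambda^9\Big(\frac1{\epsilon^4}+\frac m{\bar\rho\,\epsilon^3}+\frac{m+\epsilon^{-2}}{\rho^2}\Big).$$

**Theorem 3.6 (Main theorem).** *There are absolute constants $c,C>0$ such that, for all $m\ge2$, $\rho\in(0,1]$ and $\epsilon\in(0,1/2]$ with $\epsilon\Lambda\le c$,*

$$c\,\Lambda^{-4}\,\mathcal C(m,\rho,\epsilon)\ \le\ N^*(m,\rho,\epsilon)\ \le\ C\Lambda^9\,\mathcal C(m,\rho,\epsilon).$$

*The upper bound holds for any number of scales. The lower bound holds already for $S=1$.*

For the upper bound, use Theorem 3.4 when $\rho\ge\epsilon^2$ and $m\ge\rho^{-3/2}$. Otherwise use Theorem 3.5, noting that $m/(\bar\rho\epsilon^3)=m/(\bar\rho^2\epsilon)$ when $\rho\le\epsilon^2$. The lower bound is proved in Appendix C.

### 3.3 Some More Discussions

**Comparison with the original rate.** Fix $\rho$, $S$ and the problem constants. With $N$ region queries, the bound in [1] on the squared gradient norm is at best of order $\sqrt{m/N}$. Theorem 3.4 gives $O(N^{-1/2})+\tilde O(m^2/N^2)$. Hence about $\epsilon^{-3}$ regions can be handled at the cost of one. By Theorem 3.6, this range is optimal up to logarithms.

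**Low temperatures.** For $\rho\le\epsilon^2$ the complexity is $\tilde\Theta(m\epsilon^{-5}+(m+\epsilon^{-2})\rho^{-2})$. The first term pays for the descent and no longer depends on $\rho$. The second pays for one final refinement.

**Limitations.** The guarantees concern new algorithms for the objective of [1], not its original update rule. They require known problem constants and count queries rather than arithmetic. The lower-bound instances satisfy Assumptions 1–3, but their losses are not uniformly bounded. We do not claim optimality in the smaller class with a uniform loss bound.

## 4 Conclusion

Formula (2) gives the query complexity of entropy-regularized multi-scale alignment up to logarithmic factors. At a fixed temperature, the number of regions contributes an additive $m/\epsilon$, and this contribution is necessary. The exact logarithmic factors remain open.

## References

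[1] J. Huang, M. Li, H. Ding. Adaptive and multi-scale affinity alignment for hierarchical contrastive learning. NeurIPS, 2025.

[2] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[3] S. Ghadimi, A. Ruszczyński, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. SIAM J. Optim., 2020.

[4] W. Jiang et al. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.

[5] D. Feoktistov et al. Aligning distributionally robust optimization with practical deep learning needs. arXiv:2508.16734.

[6] W. Jiang et al. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723.

[7] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

[8] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.

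[9] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[10] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[11] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778.

[12] Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225.

[13] A.-M. Lyne et al. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. Statist. Sci., 2015.

[14] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. SIAM J. Control Optim., 2021.

[15] Y. Arjevani et al. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

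[16] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[17] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

[18] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[20] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[21] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

# A Omitted Proofs in Sec. 3.1

*Proof of Lemma 3.1.* Place marks on the path at arclength multiples of $\delta/2$. Since the losses are $1$-Lipschitz, accuracy $\delta/2$ at the marks suffices. For each region keep $n$ estimates, updated with independent samples, and report their median.

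At every $\lceil1/\delta\rceil$-th mark, starting with the first, reset each estimate to an average of $\lceil512/\delta^2\rceil$ value queries. At any other mark $\theta+d$, with previous mark $\theta$, add an average of $\lceil512/\delta\rceil$ copies of $\langle\hat g_r(\theta+Ud),d\rangle$. Here $\hat g_r$ is one gradient query and $U$ is uniform on $[0,1]$. Each copy has mean $\ell_r(\theta+d)-\ell_r(\theta)$ and second moment at most $\delta^2/2$. Thus, from a reset until the next one, the conditional variances have deterministic bounds summing to at most $a=\delta^2/256$.

Let $e_1,\dots,e_n$ be the errors. The path may depend on them, but their increments are conditionally independent and centered. An update with variances at most $v$ therefore multiplies $\prod_j(1+e_j^2/a)$ by at most $e^{nv/a}$ in conditional expectation. So this product has expectation at most $e^n$ at each mark.

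If the median errs by more than $\delta/2$, the product is at least $64^{n/2}$. This has probability at most $(e/8)^n\le e^{-n}$. Take $n=O(\log(m\mathsf L_0/(\delta\beta)))$ and apply a union bound. There are at most $1+2\mathsf L$ resets and $2\mathsf L/\delta$ other marks, which gives the cost. ∎

*Proof of Lemma 3.2.* Let $p$ be the softmax of $\tilde\ell/\rho$ on $I_s$. Put $\mu_j=(\ell_j(\theta)-\tilde\ell_j)/\rho\in[-0.1,0.1]$ and $Z=\sum_jp_je^{\mu_j}$. Then $q^s_j=p_je^{\mu_j}/Z$ and $p_j\le e^{0.2}q_j^s$.

Draw $r\sim p$ and $P\sim\mathrm{Poisson}(1)$. Using $\lceil\rho^{-2}\rceil$ value queries for each, form independent $Y_1,\dots,Y_P$ with mean $\mu_r$ and variance at most $1$. The product $V=\prod_{i\le P}(1+Y_i)$ satisfies

$$\mathbb E[V\mid r]=e^{\mu_r},\qquad\mathbb E[V^2\mid r]\le e^{1.21}.$$

Let each $\hat Z_i$ be an average of $32$ fresh copies of $V$, each with a fresh $r$. Then $\mathbb E\hat Z_i=Z$ and

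$$\mathbb E(1-\hat Z_i)^2\le(e^{0.1}-1)^2+e^{1.21}/32\le1/8.$$

Draw $I$ with $\Pr(I=i)=2^{-i-1}$ for $i\ge0$, and set $V'=2^{I+1}\prod_{i=1}^I(1-\hat Z_i)$. Then

$$\mathbb EV'=\sum_{i\ge0}(1-Z)^i=1/Z,\qquad \mathbb EV'^2\le\sum_{i\ge0}2^{i+1}8^{-i}=8/3.$$

Take $W=VV'$ and note that $\frac83e^{1.41}<12$. The cost follows from $\mathbb EP=\mathbb EI=1$. ∎

*Proof of Lemma 3.3.* Each $\bar g$ has mean squared error at most $\rho^2$, so Lemma 3.2 gives the claims on $\hat G$ and $\hat B$.

A covariance is half the expected product of the differences of two independent copies. By (3), it follows that $\mathbb E[\hat R\mid U=u]=\frac{d}{du}D(\theta_u,y)$. Integrating gives the mean. Define

$$\Gamma=\frac1{\rho S}\sum_s\int_0^1\mathrm{Var}_{r\sim q^s(\theta_u)}\langle g_r(\theta_u),d\rangle\,du,\qquad E(\theta,d)=\Gamma+\|d\|^2.$$

Given $U,r,r'$, the factors of $\hat R$ are independent, and the last has second moment at most $6$. Hence

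$$\mathbb E\|\hat R\|^2\le\frac{12^2\cdot6}{4\rho^2}\big(2\rho\Gamma+2\rho^2\|d\|^2\big)\le432E/\rho.$$

The vector in the first part of (5) equals $\sum_rq_r(\theta+d)(g_r(\theta+d)-g_r(\theta))$, so its norm is at most $\|d\|$. Finally, differentiate the Lipschitz function $u\mapsto\sum_rq_r(\theta_u)\langle g_r(\theta_u),d\rangle$ almost everywhere and integrate. This gives

$$\langle\nabla F(\theta+d)-\nabla F(\theta),d\rangle\ge\Gamma-\|d\|^2.$$

Therefore $\langle R,d\rangle\ge\Gamma-2\|d\|^2$, which is the second part of (5). ∎

# B Theoretical Analysis of the Algorithms

## B.1 Convergence of Algorithm 1 (Proof of Theorem 3.4)

**Overview of the analysis.** We bound the progress of a round in terms of its initial gradient error. We then bound those errors in terms of the total progress. Until the last step we study an idealized run, in which any inaccurate table is replaced by the exact losses.

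Constants $C$ in this subsection do not depend on $b$. Put $\zeta=432\eta/\rho$. The parameters satisfy

$$\rho\le h\epsilon,\qquad\sqrt\rho/\epsilon\le\tau\le3\sqrt\rho/\epsilon,\qquad\zeta\le\tau\zeta\le44/b\le1.$$

**One round.** In round $k$, let $\theta_i,v_i$ for $0\le i\le n$ be the iterates of line 4. Put $e_i=v_i-\nabla F(\theta_i)$ and

$$V_k=\mathbb E\|v_0\|^2,\quad\bar V_k=\frac1n\sum_{i<n}\mathbb E\|v_i\|^2,\quad\mathcal E_k=\mathbb E\|e_0\|^2,\quad E_i=\frac{\mathbb E\,E(\theta_i,-\eta v_i)}{\eta}.$$

Both copies of $\hat R$ in step $i$ have second moment at most $\zeta E_i$. By (5) and nonexpansiveness of $\Pi$,

$$\mathbb E\|v_{i+1}\|^2\le(1+6\eta)\,\mathbb E\|v_i\|^2-(2-\zeta)E_i.$$

Since $(1+6\eta)^n\le e^{0.6}<2$, unrolling this gives

$$\sum_{i<n}E_i\le2V_k,\qquad\bar V_k\le2V_k,\qquad\mathbb E\|v_n\|^2\le2\bar V_k.\tag{6}$$

By (5), the update of $v_i$ has bias at most $\eta\|v_i\|$. Also, $\nabla F$ lies in the unit ball. Therefore

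$$\mathbb E\|e_{i+1}\|^2\le(1+1/n)\,\mathbb E\|e_i\|^2+(1+n)\eta^2\,\mathbb E\|v_i\|^2+\zeta E_i,$$

and so, for every $i\le n$,

$$\mathbb E\|e_i\|^2\le3\mathcal E_k+0.06\bar V_k+6\zeta V_k.\tag{7}$$

As $\eta\le\rho/4$, smoothness gives $F(\theta_{i+1})\le F(\theta_i)-\frac\eta4\|v_i\|^2+\frac\eta2\|e_i\|^2$. Summing and using (7), with $x_{k+1}=\theta_n$,

$$0.22\,\bar V_k\le10\,\mathbb E[F(x_k)-F(x_{k+1})]+1.5\,\mathcal E_k+3\zeta V_k.$$

Since $\nabla F(x_{k+1})=v_n-e_n$, (6) and (7) also give

$$V_{k+1}\le C(\mathcal E_{k+1}+\bar V_k+\mathcal E_k+\zeta V_k).$$

Let $\mathsf V=\sum_{k<K}V_k$ and $\mathsf E=\sum_{k<K}\mathcal E_k$. Sum the last two displays, using $V_0\le1$ and Assumption 2:

$$\mathsf V\le C(1+\mathsf E+\zeta\mathsf V).\tag{8}$$

**Tracking error.** The path length $\mathsf L_k$ of round $k$ satisfies $\mathbb E\mathsf L_k^2\le\bar V_k/100\le V_k$. By Cauchy–Schwarz, the quantities $\mathbb E\|\theta-y\|^2$ sum to at most $h\mathsf V$ over the anchor corrections in line 2. They sum to at most $h^2\mathsf V$ over the executions of line 3.

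The error $A-D(\theta,y)$ is a sum of martingale differences since the last reset of $A$. Each difference affects at most $\tau$ rounds. We add the variances of the resets, the inner steps, the anchor corrections and line 3, in that order:

$$\mathsf E\le C\Big[\frac{K\epsilon^2}b+\tau\zeta\mathsf V+\tau\frac{h\mathsf V+K\rho^2/h}{bh\tau}+\frac{h^2\mathsf V+K\rho^2}{bh^2}\Big]\le\frac Cb(K\epsilon^2+\mathsf V).$$

Since $K\epsilon^2\le2b$, this and (8) give $\mathsf V+\mathsf E\le C$ for large $b$. Consequently, for large $b$,

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2(\mathsf V+\mathsf E)}K\le\frac{\epsilon^2}2.$$

Fix such a $b$. The expected path length is at most $\sqrt{K\mathsf V}=O(1/\epsilon)$.

**Actual run and cost.** The actual and idealized runs coincide with probability at least $1-\epsilon^2/2$. Gradients have norm at most $1$, so the stated accuracy follows. The path length never exceeds $K$, so its expectation remains $O(1/\epsilon)$. The tables therefore cost $O(\Lambda m\rho^{-2}\epsilon^{-1})$ in expectation.

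The number of estimator draws is

$$O(K^2/\tau+K\tau+Kh^2+Kn)=O(\rho^{-1/2}\epsilon^{-3}+\rho^2\epsilon^{-4}).$$

Each has expected cost $O(\rho^{-2})$. ∎

## B.2 Prox-linear Descent and Refinement (Proof of Theorem 3.5)

Call $x$ *$\alpha$-stable* if $F(x+u)\ge F(x)-\alpha^2-\|u\|^2$ for all $u$. We first find a stable point and then turn it into a stationary one.

**Lemma B.1.** *Suppose the initial gap is at most $2$. With probability $1-\epsilon^2/4$, one can find a $C\epsilon$-stable point using $O(\Lambda(\epsilon^{-4}+m\rho^{-1}\epsilon^{-3}))$ queries.*

*Proof.* Maintain $(\sqrt\rho\,\epsilon)$-tables along the path. At the current point $x$, let $J$ be the Jacobian of $\ell$, and put $e=\ell(x)-\tilde\ell$ and $p=\nabla\Phi(\tilde\ell)$.

Estimate each row of $J$ within $\sqrt\rho$, obtaining $\tilde J$. By sampling $r\sim p$, estimate $J^\top p$ within $\epsilon$, obtaining $w$. Majority selection does this with $O(\Lambda(m/\rho+\epsilon^{-2}))$ queries. Compute

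$$d=\arg\min_u\Big\{\Phi(\tilde\ell+\tilde Ju)+\langle w-\tilde J^\top p,u\rangle+\tfrac52\|u\|^2\Big\}.$$

Let $p^+=\nabla\Phi(\tilde\ell+\tilde Jd)$ and $a=\sqrt{2\rho\,\mathrm{KL}(p^+\|p)}$. Return $x$ if $\|d\|^2+a^2/4\le7\epsilon^2$. Otherwise move to $x+d$. Abort if this would exceed $\epsilon^{-2}$ moves or path length $2/\epsilon$.

Work on the event that all estimates are accurate. We have $\sqrt\rho\|p^+-p\|_1\le a$ and $\tilde J^\top(p^+-p)+w+5d=0$. Hence

$$\|J^\top p^++5d\|\le a+\epsilon,\qquad|\langle p^+-p,e\rangle|\le\epsilon a.\tag{9}$$

By (4) and (3),

$$\Phi(\tilde\ell+\tilde Jd)=\Phi(\tilde\ell)+\langle p^+,\tilde Jd\rangle-\tfrac12a^2,\qquad0\le F(x)-\Phi(\tilde\ell)-\langle p,e\rangle\le\tfrac12\epsilon^2.\tag{10}$$

Also $|F(x+u)-\Phi(\ell(x)+Ju)|\le\frac12\|u\|^2$ for all $u$. Expand $\Phi$ at $\tilde\ell+\tilde Jd$ using (3), and apply (9) and (10):

$$\begin{aligned}
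F(x+d)-F(x)&\le\langle J^\top p^+,d\rangle+\epsilon a-\tfrac12a^2+\tfrac12(\epsilon+\|d\|)^2+\tfrac12\|d\|^2\\
&\le-\|d\|^2-\tfrac14a^2+\tfrac72\epsilon^2.
\end{aligned}$$

The last step uses $a\|d\|\le a^2/8+2\|d\|^2$, $\epsilon a\le a^2/8+2\epsilon^2$ and $2\epsilon\|d\|\le\epsilon^2+\|d\|^2$.

Every move therefore decreases $F$ by at least $\max\{\frac72\epsilon^2,\frac12\|d\|^2\}$. There are at most $\epsilon^{-2}$ moves and $\sum\|d\|^2\le4$, so the method does not abort. Lemma 3.1 gives the cost.

At termination, $a$, $\|d\|$ and $\|J^\top p^+\|$ are $O(\epsilon)$. Convexity of $\Phi$ at $\tilde\ell+\tilde Jd$, together with (9) and (10), gives

$$F(x+u)\ge F(x)-\tfrac12(a+\epsilon)^2+\langle J^\top p^+,u\rangle-\tfrac12\|u\|^2\ge F(x)-C\epsilon^2-\|u\|^2.\qquad∎$$

**Lemma B.2.** *Let $\alpha=c\epsilon/\Lambda$ with $c$ small. From an $\alpha$-stable point $\theta_0$, one can find a point with $\|\nabla F\|\le\epsilon/2$ with probability $1-\epsilon^2/4$. The expected cost is $O(\Lambda^2(m+\alpha^{-2})\rho^{-2})$.*

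*Proof.* Set $R_j=2^{-j}\alpha$ and $\mu_j=64\cdot2^j$. We construct points $\theta_j$ and define

$$Q_j=\tfrac{65}2\|\cdot-\theta_0\|^2+\sum_{i=1}^j\tfrac{\mu_{i-1}}2\|\cdot-\theta_i\|^2.$$

Then $P_j=F+Q_j$ is $\mu_j$-strongly convex. Let $z_j$ be its minimizer, and let $B_j$ be the ball of radius $R_j$ about $\theta_j$. Stability and $P_0(z_0)\le P_0(\theta_0)$ give $z_0\in B_0$.

Given $z_j\in B_j$, we will find $\theta_{j+1}\in B_j$ within $R_j/2$ of $z_j$. Optimality of $z_j$ and $z_{j+1}$ implies $\|z_{j+1}-\theta_{j+1}\|\le\|z_j-\theta_{j+1}\|$, so $z_{j+1}\in B_{j+1}$. Every point of $B_j$ is within $2R_i$ of $\theta_i$ for $i\le j$. Hence $\|\nabla Q_j\|\le C(j+1)\alpha$ on $B_j$.

Stop at $j=\lceil\log_2(1/\rho)\rceil$. Then

$$\|\nabla F(\theta_j)\|\le\|\nabla Q_j(z_j)\|+2R_j/\rho\le C\Lambda\alpha\le\epsilon/2.$$

It remains to construct $\theta_{j+1}$.

*Case $\alpha R_j\ge\rho/100$.* At $\theta_j$, estimate all losses within $\alpha R_j$ and all gradients within $\alpha$. This costs $O(\Lambda m\rho^{-2})$. Replacing the losses by their estimated linearizations changes $P_j$ by at most $\frac52\alpha R_j$ on $B_j$. The minimizer of this model over $B_j$ is $5\alpha R_j$-suboptimal for $P_j$. Since $\mu_jR_j=64\alpha$, it is within $R_j/2$ of $z_j$.

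*Case $\alpha R_j<\rho/100$.* Now $R_j^2\le\rho/100$. At $\theta_j$, estimate all losses and gradients within $\rho/50$, at cost $O(\Lambda m\rho^{-2})$. The linearizations are $(\rho/10)$-tables throughout $B_j$. So $\hat G+\nabla Q_j$ is an unbiased gradient of $P_j$ there, with second moment $O(1)$.

After $O(\alpha^{-2})$ steps, projected SGD has expected suboptimality at most $\alpha R_j/5$. By Markov's inequality and strong convexity, its output is within $R_j/6$ of $z_j$ with probability $3/4$. Apply majority selection to $O(\Lambda)$ runs. A union bound over all estimates completes the proof. ∎

*Proof of Theorem 3.5.* Take $\alpha$ as in Lemma B.2. Put $\epsilon_1=c'\alpha/\sqrt\Lambda$ with $c'$ small, and $\rho_1=\max\{\rho,\epsilon_1^2\}$. Passing to temperature $\rho_1$ lowers the objective by at most $\epsilon_1^2\log m$, so its gap is at most $2$.

Apply Lemma B.1 with $(\rho_1,\epsilon_1)$. Its output is $C\epsilon_1\sqrt\Lambda$-stable, hence $\alpha$-stable, for the original $F$. Then apply Lemma B.2. The result has $\mathbb E\|\nabla F\|^2\le\epsilon^2/4+\epsilon^2/2$. The cost bound follows from $\epsilon_1\ge c\epsilon\Lambda^{-3/2}$ and $\rho_1\ge c\bar\rho\Lambda^{-3}$. ∎

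# C Lower Bounds (Proof of Theorem 3.6)

**Overview of the analysis.** We construct a common loss whose stationary points must encode $T$ hidden directions (Sec. C.1). Region-specific terms reveal those directions slowly, and three choices of these terms give the first three terms of (2) (Sec. C.2). A one-dimensional example gives the fourth (Sec. C.3).

Here $S=1$, and $s$ denotes a real coordinate, the *clock*. We choose absolute constants in this order: $\kappa$ small, $\iota$ much smaller, and $M$ large. The constant in $\epsilon\Lambda\le c$ is chosen last. Put

$$\nu=M\epsilon,\qquad w=\iota\epsilon/10,\qquad k_0=\lceil200\Lambda\rceil.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

It suffices to use at most $m$ regions. Indeed, replacing $\ell_1$ by $j$ copies of $\ell_1-\rho\log j$ changes $F$ by a constant and reveals nothing new.

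## C.1 A Chain with a Clock

**Definition C.1 (Gadget).** Let $k\ge k_0$, $\lambda\in[\nu,\Lambda]$ and $T=\lfloor1/(6\nu\lambda)\rfloor$. A gadget consists of $C$-Lipschitz, $C$-smooth functions $\phi_r(s,x)$ on $\mathbb R\times\mathbb R^k$, with an oracle satisfying Assumption 3. It depends on independent random seeds indexed by $t\in[T]$. Seed $t$ determines a uniform vector $v_t\in\{\pm k^{-1/2}\}^k$. The function $f=\Phi(\phi)$ must satisfy:

- **(G1)** $|f(s,0)|\le\nu\lambda$ and $\langle\nabla_xf,x\rangle\ge-\nu\|x\|$ everywhere.
- **(G2)** If $\|x\|\le\epsilon$ and $\|\nabla_xf\|\le2\nu$, then $|\partial_sf|\le\iota\nu$. If also $|s/\lambda-t|\le\frac14$ for some $t\in[T]$, then $\langle\nabla_xf,v_t\rangle\le-(1-\iota)\nu$.

The gadget is *$n$-hard* if there are fixed disjoint sets $\mathcal Q_t$ of pairs $(r,s)$ with the following property. Consider any procedure that knows all seeds except seed $t$. It makes a bounded number of queries, at most $n$ of them in $\mathcal Q_t$, and lists at most $e^{k/32}$ vectors. Then the list contains a $z$ with $\langle v_t,z\rangle>\|z\|/2$ with probability at most $1/4$.

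For a fixed $z$, Hoeffding's inequality gives

$$\Pr\big(\langle v_t,z\rangle>\|z\|/2\big)\le e^{-k/8}.\tag{11}$$

**Proposition C.2.** *If an $n$-hard gadget with at most $m$ regions exists, then $N^*\ge\min\{nT/20,\ m\epsilon^{-5}\}$.*

**Construction.** Let $U_t$ be independent uniform diagonal sign matrices, and let $u_t=U_tv_t$. Add variables $y_1,\dots,y_T\in\mathbb R^k$. Write $|y|_w=\sqrt{w^2+\|y\|^2}$ and $\hat y=y/|y|_w$.

Fix a smooth nondecreasing $\psi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\pi_t=\langle u_t,y_t\rangle-\tfrac12|y_t|_w,\qquad\psi_t=\psi(\pi_t/\lambda),\qquad\psi_0=1,\qquad\psi_{T+1}=0.$$

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(z)=\psi(2z/w)(1-\psi(z/\lambda-1))$. Thus $0\le\varphi\le3\lambda$, $\varphi=0$ below $w/2$, and $\varphi'=1$ on $[w,2\lambda]$. With sums over $t\in[T]$, put

$$X=w\sum_t\chi(s/\lambda-t)\,\psi_{t-1}U_t\hat y_t,\qquad A=\frac s\lambda-1-\sum_t\psi_t,\qquad B=\sum_t\psi_t(1-\psi_t),$$

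$$\frac H\nu=\sum_t\Big[\kappa|y_t|_w-\varphi(\pi_t)-w\psi_{t+1}\langle u_t,\hat y_t\rangle\Big]+(1+2\iota)|x-X|_w+\kappa\lambda\sqrt{1+A^2+B^2}.$$

The losses are $\ell_r=H+\phi_r$, so $F=H+f$. The last term of $H$ ties the clock to the number of completed blocks. The middle term passes the force of the gadget to the block selected by the clock.

**Lemma C.3 (Regularity).** *We have $F(0)-\inf F\le1$, $\|\nabla H\|\le C$ and $\|\nabla^2H\|\le C\nu/w$, with $C$ independent of $\kappa,\iota,M$.*

*Proof.* Note that $w\le\lambda/10$ and $\|X\|\le w$. By (G1), $f\ge-\nu\lambda-\nu\|x\|$. Hence

$$F/\nu\ge-\lambda-w-T(3\lambda+w),\qquad F(0)/\nu\le\lambda+\kappa Tw+2w+2\kappa\lambda.$$

The gap is therefore at most $6\nu\lambda T\le1$.

The maps $|y_t|_w$, $w\hat y_t$ and $\varphi(\pi_t)$ have first derivatives $O(1)$ and second derivatives $O(1/w)$. Wherever $\psi_t$ varies, $|y_t|_w\ge2\pi_t\ge2\lambda$. So its first two derivatives are $O(1/\lambda)$ and $O(1/\lambda^2)$.

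Each bracket in $H$ involves only adjacent blocks. Their sum thus has gradient $O(\sqrt T)$ and Hessian $O(1/w)$. Locally at most one summand of $X$ is nonzero, so the middle term obeys the same bounds.

For the last term, recall that a nonnegative $\beta$-smooth function $\xi$ satisfies $\|\nabla\xi\|^2\le2\beta\xi$. Applied to $\psi_t$ and $1-\psi_t$, this gives $\|\nabla\psi_t\|^2\le C\psi_t(1-\psi_t)/\lambda^2$. Therefore

$$\|\nabla A\|^2+\|\nabla B\|^2\le C(1+B)/\lambda^2.$$

The Hessians of $A$ and $B$ are block diagonal with norm $O(1/\lambda^2)$. As a function of $(A,B)$, the square root has gradient norm at most $1$ and Hessian norm at most $(1+B^2)^{-1/2}$. So the last term has gradient $O(\sqrt T)$ and Hessian $O(1/\lambda)$. Finally, $\nu^2T\le\nu/\lambda\le1$. ∎

**Lemma C.4 (Stationary points).** *If $\|\nabla F\|\le\iota\nu$, then $\pi_t>2\lambda$ for every $t\in[T]$.*

*Proof. Step 1: the variable $x$.* Let $g=(1+2\iota)(x-X)/|x-X|_w$, so that $\|g+\nabla_xf/\nu\|\le\iota$. If $\|x\|\ge\epsilon$, then

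$$\Big\langle g,\frac x{\|x\|}\Big\rangle\ge(1+2\iota)\frac{\|x\|-w}{\|x\|+2w}\ge(1+2\iota)(1-0.3\iota)>1+\iota,$$

which contradicts (G1). Thus $\|x\|\le\epsilon$ and $\|\nabla_xf\|\le2\nu$, so (G2) applies.

*Step 2: no block is in transition.* Suppose $\pi_t\in[\lambda,2\lambda]$. Differentiate $F/\nu$ in $y_t$ along $u_t$. The term $-\varphi(\pi_t)$ contributes at most $-1/2$. The terms carrying $\kappa$ contribute $O(\kappa)$. All others contribute $O(w/\lambda)$, because $|y_t|_w\ge2\lambda$. The total is below $-1/4$, a contradiction.

So every block is either *open* ($\pi_t>2\lambda$) or *closed* ($\pi_t<\lambda$). In particular, all $\psi_t$ are locally constant and $B=0$.

*Step 3: the clock.* Suppose some block is closed. Let $t^*\le T$ be one plus the number of open blocks. By (G2),

$$\partial_sF/\nu=\kappa A/\sqrt{1+A^2}+O(\iota).$$

Hence $|s/\lambda-t^*|=|A|\le1/4$. Now (G2) gives $\langle g,v_{t^*}\rangle\ge1-2\iota$. Together with $\|g\|\le1+2\iota$, this yields $\|g-v_{t^*}\|\le3\sqrt\iota$.

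*Step 4: some closed block has a large gradient.* Put $\beta_t=\psi_{t+1}+\mathbf 1_{t=t^*}\psi_{t-1}$. Some closed block $t$ has $\beta_t\ge1$. If the open blocks form an initial segment, take $t=t^*$. Otherwise take a closed block followed by an open one.

For this block, drop the index and write $\omega=w/|y|_w$, $z=\langle u,\hat y\rangle$ and $\mu=\varphi'(\pi)\in[0,1]$. Then $z^2\le\|\hat y\|^2=1-\omega^2$. The Jacobian of $w\hat y$ is $\omega(I-\hat y\hat y^\top)$. Therefore $\nabla_yF/\nu$ is within $3\sqrt\iota$ of

$$\mathcal G=\kappa\hat y-\mu(u-\hat y/2)-\beta\omega(u-z\hat y).$$

We have $\langle\mathcal G,u\rangle\le\kappa-\mu/2-\omega^3$. If $\mu=1$ or $\omega\ge1/4$, this is at most $-\kappa$, provided $\kappa\le1/128$.

Otherwise $\pi<w$ and $\omega<1/4$, so $z<\frac12+\omega<\frac34$. Since

$$\langle u-\hat y/2,u-\hat y\rangle\ge(1-z)(1-z/2)\ge0,\qquad\langle u-z\hat y,u-\hat y\rangle=1-z^2-z\omega^2\ge0,$$

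we obtain $\langle\mathcal G,u-\hat y\rangle\le\kappa(z-1+\omega^2)\le-3\kappa/16$.

In both cases $\|\mathcal G\|\ge3\kappa/32>\iota+3\sqrt\iota$, a contradiction. ∎

*Proof of Proposition C.2.* Replace each loss by $\theta\mapsto\ell_r(\theta/D_0)$, where $D_0=C\sqrt{M/\iota}$. The oracle adds the exact value and gradient of $H$ to the gadget's answer and rescales the gradient. By Lemma C.3, Assumptions 1–3 hold.

For large $M$ we have $\iota\nu/D_0\ge4\epsilon$. By Markov's inequality and Lemma C.4, a valid algorithm outputs a point with all $\pi_t>0$ with probability at least $15/16$.

Suppose its expected cost is $N<\min\{nT/20,m\epsilon^{-5}\}$. Averaging also over the instance, choose $t$ such that $\mathcal Q_t$ receives at most $N/T$ queries in expectation. Stop the algorithm before it exceeds $20N$ queries in total or $n$ queries in $\mathcal Q_t$. Call a point *deep* if $\pi_j>0$ for some $j\ge t$. The stopped algorithm queries or outputs a deep point with probability at least $15/16-1/10>0.8$.

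Let $H^t$ be $H$ with $\psi_j$ and $\varphi(\pi_j)$ set to zero for all $j\ge t$. It agrees with $H$ near every point that is not deep. So answering with $H^t$ does not change the probability of reaching a deep point. Moreover, $H^t$ depends only on $u_1,\dots,u_{t-1}$ and $U_1,\dots,U_t$.

Consider the run with $H^t$. For $j>t$, the vector $u_j$ is uniform and independent of this run. By (11), these blocks contribute probability at most $T(20N+1)e^{-k/8}\le1/4$.

For $j=t$, the run is a procedure as in Definition C.1. It lists the vectors $U_ty_t$, of which there are at most $20N+1\le e^{k/32}$. Since $\pi_t>0$ implies $\langle v_t,U_ty_t\rangle>\|U_ty_t\|/2$, this block contributes at most $1/4$. The total is below $0.8$, a contradiction. ∎

## C.2 Three Gadgets

To prove hardness, we compare the true oracle with a *reference oracle* that does not depend on seed $t$. By (11), a procedure run on the reference oracle succeeds with probability at most $e^{-3k/32}$.

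**Gadget 1: masked gradients.** Use one region, $k=k_0$, $\lambda=\nu$, and

$$f=-\nu^2\sum_t\chi(s/\nu-t)\sin(\langle v_t,x\rangle/\nu).$$

This function is $C$-smooth. It satisfies $f(s,0)=0$ and $\|\nabla_xf\|\le\nu$, which gives (G1). Also $|\partial_sf|\le C\|x\|$, and $\langle\nabla_xf,v_t\rangle=-\nu\cos(\langle v_t,x\rangle/\nu)$ when $|s/\nu-t|\le1/4$. So (G2) holds for large $M$.

The oracle returns $(f,\nabla f)/p$ with probability $p=C\nu^2$, and zero otherwise. Its variances are at most $1$, because $|f|+\|\nabla f\|=O(\nu)$. Let $\mathcal Q_t=\{|s/\lambda-t|<1/2\}$, and let the reference oracle return zero there. The two runs differ with probability at most $np$. So the gadget is $c\nu^{-2}$-hard, and

$$N^*\ge c\,\epsilon^{-4}.\tag{12}$$

**A common form.** The other two gadgets have regions $r=(i,j,\sigma)\in[J]\times[k]\times\{\pm1\}$ and

$$\phi_r(s,x)=b_r(s)-b_0(s)-\gamma\sigma x_j,\qquad 0<\gamma\le1.$$

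Here $b_0=\Phi((b_r)_r)$ if $\rho\ge4\nu^2$, and $b_0=0$ otherwise. The oracle adds independent standard Gaussians to the value and to the $s$-derivative. Since $f$ is convex in $x$, the second part of (G1) follows from $\|\nabla_xf(s,0)\|\le\nu$.

Assume that bound, and let $p$ and $q$ be the softmax weights at $(s,0)$ and $(s,x)$. Under the hypotheses of (G2), two applications of (4) give

$$\rho\|q-p\|_1^2\le\langle\nabla_xf(s,x)-\nabla_xf(s,0),x\rangle\le3\nu\epsilon=3\nu^2/M.\tag{13}$$

Suppose $\rho\ge4\nu^2$, $|b_r'|\le C\sqrt\rho$ and $|b_r''|\le C$. Then $f(s,0)=0$, and (3) shows that each $\phi_r$ is $C$-Lipschitz and $C$-smooth. By (13),

$$|\partial_sf|=\Big|\sum_r(q_r-p_r)b_r'\Big|\le C\nu/\sqrt M\le\iota\nu.$$

**Gadget 2: a few elevated regions.** Assume $m\ge2k_0$. Put

$$k=k_0,\quad J=\lfloor m/(2k)\rfloor,\quad\lambda=\Lambda,\quad\gamma=\nu\sqrt k,\quad\varrho=\max\{\rho,4\nu^2\}.$$

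For each $t$ and $j$, independently mark one uniformly random region $(i,j,\sigma)$, and set $(v_t)_j=\sigma/\sqrt k$. Define

$$b_r(s)=2\varrho\Lambda\sum_t\chi(s/\lambda-t)\,\mathbf 1\{r\text{ is marked for }t\}.$$

Then $|b_r'|,|b_r''|\le C\varrho$, and by symmetry $b_0$ does not depend on the marks. If $\rho\ge4\nu^2$, the preceding paragraph applies. Otherwise $b_0=0$, and directly $|f(s,0)|\le8\nu^2\Lambda\le\nu\lambda$ and $|\partial_sf|\le C\nu^2\le\iota\nu$.

At $x=0$, each index $j$ carries weight $1/k$. Hence $\|\nabla_xf(s,0)\|\le\gamma/\sqrt k=\nu$.

Now let $\|x\|\le\epsilon$ and $|s/\lambda-t|\le1/4$. Each marked loss exceeds each unmarked loss by at least $2\varrho\Lambda-2\gamma\epsilon\ge\rho\Lambda$. The unmarked regions therefore have total weight at most $me^{-\Lambda}\le\epsilon$. So $\langle\nabla_xf,v_t\rangle\le-(1-2\epsilon)\nu$, which completes (G2).

Take $\mathcal Q_t=\{|s/\lambda-t|<1/2\}$. The reference oracle deletes summand $t$ from each $b_r$ and keeps $b_0$. Under it, each query hits a region marked for $t$ with probability $1/(2J)$. By the chain rule, the KL divergence from the reference run to the true run, averaged over the marks, is at most $Cn\varrho^2\Lambda^2/J$.

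Pinsker's inequality shows that the gadget is $cJ(\varrho\Lambda)^{-2}$-hard. Since $T\ge c/(\epsilon\Lambda)$ and $\varrho\le4M^2\bar\rho$,

$$N^*\ge\frac{c\,m}{\Lambda^4\bar\rho^2\epsilon}.\tag{14}$$

**Gadget 3: many slightly tilted regions.** Assume $\rho\ge4\nu^2$ and $k:=\lfloor\min\{m/2,1/\rho\}\rfloor\ge k_0$. Put

$$J=\lfloor\min\{m/(2k),\rho^{-1/2}\}\rfloor,\quad\lambda=\Lambda/J,\quad\gamma=\sqrt{\rho k},\quad\alpha=\nu/\sqrt\rho\le\tfrac12.$$

Note that $\nu\le\sqrt\rho\le\lambda\le\Lambda$. With congruences taken modulo $J$, define

$$V_i(s)=\sqrt k\sum_{t\equiv i}\chi\Big(\frac{s/\lambda-t}J\Big)v_t\in[-1,1]^k,$$

$$b_{ij\sigma}(s)=\rho\Lambda\sum_{t\equiv i}\chi(s/\lambda-t)+\rho\log\big(1+\sigma\alpha V_{ij}(s)\big).$$

Then $|b_r'|\le C\rho J\le C\sqrt\rho$ and $|b_r''|\le C\rho J^2\le C$. Summing $e^{b_{ij\sigma}/\rho}$ over $\sigma$ cancels $V$, so $b_0$ does not depend on the seeds.

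The weights at $x=0$ are $P_i(1+\sigma\alpha V_{ij})/(2k)$, where $P$ is the probability vector with $P_i\propto\exp(\Lambda\sum_{t\equiv i}\chi(s/\lambda-t))$. Thus

$$\nabla_xf(s,0)=-\nu\sum_iP_iV_i/\sqrt k,$$

which has norm at most $\nu$.

If $|s/\lambda-t|\le1/4$ and $i\equiv t$, then $V_i=\sqrt k\,v_t$ and $P_i\ge1-\epsilon$. So $\langle\nabla_xf(s,0),v_t\rangle\le-(1-2\epsilon)\nu$. By (13), moving from $0$ to $x$ changes this inner product by at most $\|q-p\|_1\gamma/\sqrt k\le\nu\sqrt{3/M}$. This completes (G2).

The sets $\mathcal Q_t=\{i\equiv t,\ |s/\lambda-t|<J/2\}$ are disjoint. The reference oracle replaces $v_t$ by $0$, which affects only queries in $\mathcal Q_t$. Because $J\lambda=\Lambda\ge1$, it shifts both the value and the $s$-derivative by at most $C\rho\alpha=C\sqrt\rho\,\nu$.

A standard Gaussian shifted by a vector $\delta$ has a likelihood ratio with second moment $e^{\|\delta\|^2}$. Conditioning query by query, the likelihood ratio of the whole run has second moment at most $\exp(Cn\rho\nu^2)$ under the reference oracle. For $n=ck/(\rho\nu^2)$ this is at most $e^{k/32}$. By Cauchy–Schwarz, the success probability is at most $(e^{k/32}e^{-3k/32})^{1/2}\le1/4$.

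Finally, $T\ge cJ/(\epsilon\Lambda)$ and $Jk\ge c\min\{m,\rho^{-3/2}\}$. Hence

$$N^*\ge\frac{c\min\{m,\rho^{-3/2}\}}{\Lambda\rho\,\epsilon^3}.\tag{15}$$

## C.3 The Final Term and Completion of the Proof

On $\mathbb R$, take $\ell_1(\theta)=\theta$ and $\ell_r(\theta)=b_r-\theta$ for $r\ge2$. The oracle gives exact gradients and adds standard Gaussian noise to the values. Then

$$F'(\theta)=\tanh\frac{\theta-\theta^*}\rho,\qquad\theta^*=\frac\rho2\log\sum_{r\ge2}e^{b_r/\rho},$$

and the initial gap is at most $|\theta^*|$. A valid algorithm has $|F'(\hat\theta)|\le2\epsilon$, hence $|\hat\theta-\theta^*|\le3\rho\epsilon$, with probability at least $3/4$.

The baseline $b_r=-\rho\log(m-1)$ has $\theta^*=0$. We compare it with two kinds of alternative.

- Adding $14\rho\epsilon$ to every $b_r$ gives $\theta^*=7\rho\epsilon$.
- Adding $\rho\log m$ to a single $b_r$ gives $\theta^*=\frac\rho2\log2$.

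Each alternative run must be at total variation distance at least $1/2$ from the baseline run. By Pinsker's inequality, the KL divergence from the baseline is then at least $1/2$.

Let $N$ be the expected cost on the baseline. By the chain rule, the first divergence is at most $N(14\rho\epsilon)^2/2$. For the least queried $r\ge2$, the second is at most $N(\rho\log m)^2/(2(m-1))$. Therefore

$$N^*\ge\frac c{\rho^2}\Big(\frac1{\epsilon^2}+\frac m{\Lambda^2}\Big).\tag{16}$$

It remains to cover the parameters excluded in (14) and (15).

- If $m<2k_0$, the third term of (2) is at most $C\Lambda\rho^{-2}\epsilon^{-2}$, so (16) covers it.
- If $\rho<4\nu^2$, then $\bar\rho=O(\epsilon^2)$, and the second term of (2) is at most a constant times the third.
- If $\rho\ge4\nu^2$ but $\lfloor\min\{m/2,1/\rho\}\rfloor<k_0$, the second term is at most
$$C\Lambda^{3/2}\rho^{-1}\epsilon^{-3}\le C\Lambda^{3/2}(\epsilon^{-4}+\rho^{-2}\epsilon^{-2}),$$
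so (12) and (16) cover it.

Thus every term of (2) is at most $C\Lambda^4N^*$. This proves Theorem 3.6. ∎
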